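# Sharp thresholds for the Levenberg–Marquardt method with Singular Scaling on nonzero residual least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filippozzi, Boos, Gonçalves and Bazán extended the Levenberg–Marquardt method with Singular Scaling (LMMSS) to nonzero residual problems by letting the gradient norm control both the damping and the acceptance of full steps. We determine the limits of both devices. Assume completeness, a gradient error bound and their residual condition with exponent $r\in\,]0,1]$. Then the unit-step iteration with damping $\|\nabla\phi\|^\beta$, $\beta>0$, converges locally on every $C^2$ problem if and only if $\beta<r+1/2$, and on every $C^4$ problem if and only if $\beta<5/2$. We find the exact worst-case order in both ranges. Their globalized algorithm accepts a step that reduces the gradient norm by a factor $\vartheta$. On strongly convex objectives with condition number $\kappa$, in two or more variables, its convergence is guaranteed if and only if $\vartheta^2\kappa\le1$. In particular, their two global convergence theorems are false as stated. One additional inequality in the acceptance test repairs the algorithm.

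## 1 Introduction

We consider the nonlinear least-squares problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=\tfrac12\|F(x)\|^2, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is of class $C^2$ and $m\ge n$. Let $J$ be the Jacobian of $F$, let $g:=\nabla\phi=J^TF$, and let $X^*$ be the set of stationary points. The LMMSS iteration [5] reads

$$(J_k^TJ_k+\lambda_kL^TL)d_k=-g_k,\qquad x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

where $\lambda_k>0$ and $L^TL$ may be singular. The choice $L=I$ gives the classic method (LMM). We call the iteration *pure* when $\alpha_k=1$ for all $k$.

For zero residual problems with an error bound, Yamashita and Fukushima [12] proved quadratic convergence of LMM with $\lambda_k=\|F_k\|^2$. Fan and Yuan [7] covered all exponents in $[1,2]$; see also the survey [9]. Boos, Gonçalves and Bazán [5] treated singular scaling. Their algorithm takes a full step when $\|F\|$ drops by a factor $\vartheta$, and uses a line search otherwise.

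For nonzero residual, Behling, Gonçalves and Santos [2] analyzed LMM under an error bound on $g$. Linear rates under other hypotheses appear in [4, 13]. The closest work to ours is that of Filippozzi, Boos, Gonçalves and Bazán [8], who extended [2] to LMMSS. Their superlinear results assume $\|J(x)^TF(z)\|=O(\|x-z\|^{1+r})$ for $z\in X^*$. When the rank of $J$ may change, they cover

$$\lambda_k=\|g_k\|^\beta \tag{3}$$

for $0<\beta\le r$, and they exclude the choice $\beta=1$ if $r<1$ [8, Theorem 4 and Remark 4]. They also replace $\|F\|$ by $\|g\|$ in the full step test, and state that all limit points of the resulting algorithm are stationary [8, Theorem 6].

We ask how far these results can be taken. Under the local assumptions of [8], and with no condition on the rank, the answer is as follows (Theorems 1 and 2).

| Class of $F$ | Local convergence is guaranteed exactly for | Exact worst-case order |
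|---|---|---|
| $C^2$ | $0<\beta<r+\frac12$ | $\min\{1+\beta,\ 1+r,\ 2(1+r-\beta)\}$ |
| $C^4$, or polynomial | $0<\beta<\frac52$ | $\min\{1+\beta,\ 2,\ 6-2\beta\}$ |

So the local theory can be widened considerably. The global theory has to be narrowed. For strongly convex $\phi$ with condition number $\kappa$ and $n\ge2$, the algorithm of [8] is guaranteed to converge exactly when $\vartheta^2\kappa\le1$ (Theorems 3 and 4). Beyond this threshold we construct a nonlinear $F$ for which $\phi$ is a convex quadratic and $J$ has full rank everywhere. The algorithm then fails from all but an arbitrarily small fraction of a ball centered at the minimizer.

Several tools come from earlier work:

- The manifold structure implied by an error bound is known from [3, 11].
- Steps longer than the distance to the solution set also occur in the zero residual analysis of [1].
- Building a function around prescribed iterates is standard in worst-case analysis [6].
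- The oscillating residuals in Section 5 adapt Nash's twisting construction [10].

Section 2 lists the assumptions and Section 3 proves the basic estimates. Sections 4 and 5 treat local and global convergence, including a corrected algorithm. Section 6 gives two examples that can be checked by hand, and Section 7 concludes.

## 2 Assumptions

Write $t(x):=\operatorname{dist}(x,X^*)$, and let $\bar x$ be a point of $X^*$ nearest to $x$. For a fixed $x^*\in X^*$, put $F_*=F(x^*)$ and $J_*=J(x^*)$. The notation $a\asymp b$ means $a=O(b)$ and $b=O(a)$. Since $F$ is $C^2$, both $J$ and $g$ are locally Lipschitz.

**Assumption 1 (completeness).** $\mathcal N(J_*)\cap\mathcal N(L)=\{0\}$.

By continuity, there is then $\gamma>0$ with $J(x)^TJ(x)+L^TL\succeq\gamma I$ near $x^*$. This is the uniform completeness condition of [8].

**Assumption 2 (error bound).** There is $\omega>0$ such that $\omega\,t(x)\le\|g(x)\|$ near $x^*$.

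It follows that $\|g(x)\|\asymp t(x)$ near $x^*$.

**Assumption 3 (residual condition).** There are $r\in\,]0,1]$ and $C\ge0$ such that $\|J(x)^TF(z)\|\le C\|x-z\|^{1+r}$ for all $x$ and all $z\in X^*$ near $x^*$.

This is Assumption 4 of [8]. To handle both smoothness classes at once, we set

$$\rho:=r\quad\text{in the }C^2\text{ case},\qquad \rho:=2\quad\text{in the }C^4\text{ case}.$$

The last assumption is used only in Section 5.

**Assumption 4 (damping).** There are continuous functions $\lambda_\pm:\,]0,\infty[\,\to\,]0,\infty[$ such that $\lambda_-(\|g_k\|)\le\lambda_k\le\lambda_+(\|g_k\|)$ for all $k$.

It covers (3), as well as any choice of $\lambda_k$ in a fixed interval $[\underline\lambda,\bar\lambda]\subset\,]0,\infty[$.

## 3 Auxiliary Results

The analyses in [2, 8] rest on the bound $\|d_k\|=O(t(x_k))$, which can fail for $\beta>r$. We can dispense with it because the whole residual vector is constant on $X^*$.

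**Lemma 1.** *Under Assumptions 1–3, the following hold near $x^*$, with $t=t(x)$.*

(a) *$X^*$ is a $C^1$ manifold with tangent space $\mathcal N(J(z))$ at $z$, and $F=F_*$ on $X^*$.*

(b) *$\|F(x)-F_*\|\asymp t$ and $\phi(x)-\phi(x^*)\asymp t^2$.*

(c) *$J(x)^TF_*=J(x)^Ty+w$ for some $y=O(t^2)$ and $w=O(t^{1+\rho})$.*

*Proof.* (a) Let $P$ be the orthogonal projector onto the range of $H=\nabla^2\phi(x^*)$. By the implicit function theorem, $\{Pg=0\}$ is locally a connected $C^1$ manifold of dimension $\dim\mathcal N(H)$. It contains $X^*$. Since $(I-P)H=0$, its points satisfy

$$g(x)=(I-P)\big(g(x)-g(\bar x)\big)=o(t)\qquad(x\to x^*).$$

Assumption 2 forces $t=0$, so this manifold coincides with $X^*$ near $x^*$.

By Assumption 3, the derivative of $x\mapsto J(x)^TF(z)$ vanishes at $z\in X^*$. Hence

$$\sum_iF_i(z)\nabla^2F_i(z)=0,\qquad \nabla^2\phi(z)=J(z)^TJ(z). \tag{4}$$

Vectors tangent to $X^*$ lie in $\mathcal N(\nabla^2\phi(z))=\mathcal N(J(z))$, so $F$ is constant on $X^*$. They fill this null space because $\dim\mathcal N(J(z))\le\dim\mathcal N(J_*)=\dim\mathcal N(H)$.

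(b) Since $F(\bar x)=F_*$, we have $\|F(x)-F_*\|=O(t)$ and $J(x)^TF_*=O(t^{1+r})$. The lower bound follows from

$$\omega t\le\|J(x)\|\,\|F(x)-F_*\|+O(t^{1+r}).$$

Integrating from $\bar x$ to $x$ gives $F_*^T(F(x)-F_*)=O(t^{2+r})$. Thus $\phi(x)-\phi(x^*)=\frac12\|F(x)-F_*\|^2+O(t^{2+r})\asymp t^2$.

(c) In the $C^2$ case take $y=0$. In the $C^4$ case let $h=F_*^TF$. By (a) and (4), $\nabla h$ and $\nabla^2h$ vanish on $X^*$. Differentiating along $X^*$ gives $D^3h(\bar x)[v,\cdot,\cdot]=0$ for all $v\in\mathcal N(J(\bar x))$. With $e=x-\bar x$, Taylor's formula yields

$$J(x)^TF_*=\nabla h(x)=\tfrac12D^3h(\bar x)[\cdot,e,e]+O(t^3).$$

The leading term is orthogonal to $\mathcal N(J(\bar x))$, so it equals $J(\bar x)^Ty$ for some $y$. We may take $y=O(t^2)$, because $J$ has constant rank on $X^*$. Replacing $J(\bar x)$ by $J(x)$ adds an error $O(t^3)$. ∎

**Lemma 2.** *Under Assumptions 1–3 there is a neighborhood $V$ of $x^*$ with the following property. For $x\in V$ and $0<\lambda\le1$, the LMMSS direction $d$ satisfies*

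$$\|d\|=O\big(t+t^{1+\rho}/\lambda\big),\qquad t=t(x). \tag{5}$$

*If also $x+d\in V$, then*

$$t(x+d)=O\big(\lambda t+t^2+t^{1+\rho}+\|d\|^2\big). \tag{6}$$

*The constants do not depend on $x$ or $\lambda$.*

*Proof.* Put $J=J(x)$, $B=J^TJ+\lambda L^TL\succeq\gamma\lambda I$, $e=x-\bar x$ and $s=d+e$. From $F(x)=F_*+Je+O(t^2)$ and Lemma 1(c),

$$Bs=\lambda L^TLe-J^T\tilde y-w,\qquad \tilde y=O(t^2).$$

Each of $\|Js\|$, $\sqrt\lambda\|Ls\|$ and $\sqrt{\gamma\lambda}\|s\|$ is at most $(s^TBs)^{1/2}$. Multiplying by $s^T$ therefore gives

$$\sqrt{\gamma\lambda}\,\|s\|\le(s^TBs)^{1/2}\le\sqrt\lambda\,\|Le\|+\|\tilde y\|+\frac{\|w\|}{\sqrt{\gamma\lambda}}.$$

Thus $\|s\|=O(t+t^2/\sqrt\lambda+t^{1+\rho}/\lambda)$. Since $2t^2/\sqrt\lambda\le t+t^3/\lambda$ and $\rho\le2$, (5) follows.

Now let $t_+=t(x+d)$ and $\Delta=F(x+d)-F_*$. By (2), (5) and Lemma 1(c),

$$J^T\Delta=-\lambda L^TLd-J^TF_*+O(\|d\|^2)=O\big(\lambda t+t^2+t^{1+\rho}+\|d\|^2\big).$$

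Moreover,

$$g(x+d)=J^T\Delta+(J(x+d)-J)^T\Delta+J(x+d)^TF_*.$$

By Lemma 1 and Assumption 3, the last two terms are $O(\|d\|t_++t_+^{1+r})$. Their sum has norm at most $\omega t_+/2$ if $V$ is small. Assumption 2 then gives $\omega t_+/2\le\|J^T\Delta\|$, which proves (6). ∎

## 4 Local convergence

Throughout this section the iteration is pure, uses (3), and stops if it reaches $X^*$. Define

$$q:=\min\{2,\ 1+\beta,\ 1+\rho,\ 2(1+\rho-\beta)\}. \tag{7}$$

### 4.1 Convergence below the threshold

**Theorem 1.** *Let Assumptions 1–3 hold and let $0<\beta<\rho+\frac12$. Given a neighborhood of $x^*$, every sequence started sufficiently close to $x^*$ is well defined, stays in that neighborhood and converges to a point of $X^*$. Moreover, $q>1$ and*

$$t(x_{k+1})=O\big(t(x_k)^q\big).$$

*Proof.* We have $\lambda\asymp t^\beta$ and $1+\rho-\beta>\frac12$. Hence $q>1$, and (5) gives

$$\|d\|=O(t+t^{1+\rho-\beta})=O(\sqrt t).$$

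For $x$ in a small ball around $x^*$, the point $x+d$ therefore lies in $V$, and (6) gives $t(x+d)=O(t^q)$. Shrink the ball so that $t(x+d)\le t/2$ on it.

While the iterates stay in this ball, their total displacement is $O(\sum_k\sqrt{t(x_k)})=O(\sqrt{t(x_0)})$. By induction they never leave it if $x_0$ is close enough to $x^*$. The steps are summable, so the sequence converges, and its limit has $t=0$. ∎

### 4.2 Sharpness

Let $n=2$ and $L\ne0$. After an orthogonal change of variables, $L^TL=\operatorname{diag}(\ell_1,\ell_2)$ with $\ell_1>0$ and $\ell_2\ge0$. Write $x=(u,v)$ and $d=(d_u,d_v)$, and consider

$$F=(f,\ 1+h)^T,\qquad f(x)=v-u^2. \tag{8}$$

The linear system in (2) becomes

$$E\,\nabla f+R\,\nabla h+\lambda L^TLd=0,\qquad E:=f+\nabla f^Td,\quad R:=1+h+\nabla h^Td. \tag{9}$$

Since $f$ is quadratic,

$$f(x+d)=E-d_u^2. \tag{10}$$

The role of $h$ is to produce a long step along the parabola $f=0$. By (10), the curvature of the parabola turns this step into a new error.

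**Lemma 3.** (a) *Suppose that $h\in C^2$ vanishes on the parabola and that $\nabla h=O(|f|^{1+r})$ near $0$. Then (8) has no zeros and satisfies Assumptions 1–3 at $x^*=0$. Near $0$, the set $X^*$ is the parabola and $t\asymp|f|$.*

(b) *Let $z_j\to0$ with $\tau_j:=-f(z_j)>0$. Suppose that the balls $B(z_j,\tau_j/8)$ are disjoint and lie in $\{\|\nabla f\|\le2\}$. Given vectors $b_j=O(\tau_j^{1+r})$ and symmetric matrices $W_j=O(\tau_j^r)$, there is an $h$ as in (a), smooth away from $0$, with*

$$h(z_j)=0,\qquad\nabla h(z_j)=b_j,\qquad\nabla^2h(z_j)=W_j.$$

*Proof.* (a) From $g=f\nabla f+(1+h)\nabla h$ we get $\|g\|=(1+o(1))|f|$ as $x\to0$. This identifies $X^*$ and gives Assumption 2. On the parabola $F=(0,1)^T$, so $J(x)^TF(z)=\nabla h(x)$, which gives Assumption 3. Finally, $\mathcal N(J_*)$ is the $u$-axis and $\ell_1>0$.

(b) Take a smooth $\chi$, equal to $1$ near $0$ and supported in the open ball of radius $1/8$. Set

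$$h(x)=\sum_j\chi\Big(\frac{x-z_j}{\tau_j}\Big)\Big[b_j^T(x-z_j)+\tfrac12(x-z_j)^TW_j(x-z_j)\Big].$$

On the $j$-th ball, $\frac34\tau_j\le|f|\le\frac54\tau_j$. Hence $D^ih=O(|f|^{2+r-i})$ for $i=0,1,2$. The balls accumulate only at $0$, and these bounds show that $h$ is $C^2$ there as well. ∎

**Lemma 4.** *Let $z_j$ be as in Lemma 3(b), and let $d_j\to0$ satisfy*

$$f(z_j)+\nabla f(z_j)^Td_j=0,\qquad \tau_j^\beta\|d_j\|=O(\tau_j^{1+r}). \tag{11}$$

*For all large $j$ there is $\eta_j\in\,]0,2\tau_j^\beta[$ such that the choice $b_j=-\eta_jL^TLd_j=O(\tau_j^{1+r})$ makes $d_j$ the LMMSS direction at $z_j$, whatever $W_j$ is.*

*Proof.* Drop the index $j$. Since $E=0$, equation (9) with $\lambda=\|g\|^\beta$ holds if

$$\eta\,(1-\eta\|Ld\|^2)=\|\tau\nabla f+\eta L^TLd\|^\beta .$$

At $\eta=0$ the left side is the smaller one. At $\eta=2\tau^\beta$ the two sides are $(2+o(1))\tau^\beta$ and $(1+o(1))\tau^\beta$. So there is a root in between. The direction is unique by completeness near $0$. ∎

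**Theorem 2.** *Let $n=2$, $L\ne0$ and $r\in\,]0,1]$. In each case below there is a nonzero residual problem that satisfies Assumptions 1–3 at $x^*=0$ and has the stated property.*

(a) *If $\beta\ge r+\frac12$: $F$ is $C^2$, and every neighborhood of $0$ contains an attracting cycle of two nonstationary points.*

(b) *If $\beta\ge\frac52$: $F$ is polynomial, and there is a ball around $0$ such that every sequence started at a nonstationary point of the ball leaves it.*

(c) *If $0<\beta<\rho+\frac12$: $F$ is $C^2$ when $\rho=r$ and polynomial when $\rho=2$, and there are infinite convergent sequences, starting arbitrarily near $0$, with $t(x_{k+1})\asymp t(x_k)^q$.*

*Proof.* When applying Lemmas 3 and 4, we discard finitely many of the points $z_j$ as needed.

(a) For $a=\pm2^{-j}$ take

$$z=(a,-3a^2),\qquad d=(-2a,0),\qquad\tau=4a^2.$$

The corresponding balls are disjoint for large $j$. Condition (11) holds because $\|d\|=\sqrt\tau$ and $\beta+\frac12\ge1+r$. Lemma 4 gives gradients $b=(b_u,0)$ for which the iteration map $T(x)=x+d(x)$ exchanges the two points $(\pm a,-3a^2)$.

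To make these cycles attracting, we choose at each point

$$W=\begin{pmatrix}c_1&c_2\\c_2&0\end{pmatrix}$$

so that the first row of $T'(z)$ vanishes. Let a dot denote the derivative at $z$ in a direction $\dot x=(\dot u,\dot v)$. Differentiating (9) gives a nonsingular linear system for $\dot d$. It therefore suffices to exhibit a solution with $\dot d_u=-\dot u$.

For such a solution, $\dot E=\dot v+4a\dot u+\dot d_v$ and $\dot R=-2a\,c^T\dot x$, where $c=(c_1,c_2)^T$. The second and first components of the differentiated system are

$$(1+\lambda\ell_2)\dot E=\lambda\ell_2(\dot v+4a\dot u)-Rc_2\dot u, \tag{12}$$

$$(R-2ab_u)\,c^T\dot x=2a\dot E+2a\ell_1\dot\lambda+\lambda\ell_1\dot u. \tag{13}$$

Here

$$\dot\lambda=\beta\lambda\,g^T(H_0+W)\dot x/\|g\|^2,\qquad H_0=\nabla f\nabla f^T+f\nabla^2f+bb^T=O(1).$$

Define $\dot d_v$ by (12) and substitute in (13). We have $R\to1$, $a\to0$, $\lambda=O(\tau^r)$ and $|a|\lambda/\|g\|=O(\tau^{\beta-1/2})=O(\tau^r)$. Requiring (13) for all $\dot x$ is thus a linear system

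$$(I+o(1))\,c=O(\tau^r).$$

Its solution gives $W=O(\tau^r)$, as Lemma 3(b) requires.

By (12), $T'(z)$ is lower triangular with diagonal entries $0$ and $\lambda\ell_2/(1+\lambda\ell_2)$. The product of these matrices over a cycle has spectral radius less than $1$. Hence each cycle attracts an open set of starting points.

(b) Take $h=2\ell_1uf^3$ in (8). Lemma 3(a) applies with exponent $1$, and hence with any $r$. Let $\beta>2$, and consider $x\to0$ with $f(x)\neq0$ and $\|d\|\le1$. Then $\lambda=(1+o(1))|f|^\beta$ and $R=1+o(1)$.

The second component of (9) gives $E=O(f^2)$, so $d_v=2ud_u+O(|f|)$. Multiplying (9) by the vector $(1,2u)$, which is orthogonal to $\nabla f$, gives

$$2\ell_1f^3R+\lambda(\ell_1d_u+2u\ell_2d_v)=0.$$

Therefore $|d_u|=(2+o(1))|f|^{3-\beta}$, and (10) yields

$$|f(x+d)|=(4+o(1))\,|f(x)|^{6-2\beta}. \tag{14}$$

If $\beta\ge\frac52$, then $|f|$ at least doubles whenever two consecutive iterates lie in a sufficiently small ball around $0$. So the sequence leaves that ball.

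(c) There are three cases.

*Case 1: $\rho=r$ and $\beta\le(1+r)/2$, or $\rho=2$ and $\beta\le2$.* Take $F=(u,v,1+h(u))^T$, with $h=-|u|^{2+r}$ or $h=-u^3$, respectively. Assumptions 1–3 hold at the isolated stationary point $0$. For small $u>0$, the iteration maps $(u,0)$ to $(u_+,0)$, where

$$u_+=\frac{(h'^2+\lambda\ell_1)u-(1+h)h'}{1+h'^2+\lambda\ell_1}\asymp u^{1+\beta}+|h'(u)|\asymp u^q .$$

*Case 2: $\rho=2$ and $2<\beta<\frac52$.* Here $q=6-2\beta$. Apply Theorem 1 and (14) to the problem in (b).

*Case 3: $\rho=r$ and $(1+r)/2<\beta<r+\frac12$.* Here $q=2(1+r-\beta)\in\,]1,2[$. Put

$$\tau_j=2^{-q^j},\qquad u_j=\sum_{i>j}\sqrt{\tau_i},\qquad z_j=(u_j,\ u_j^2-\tau_j),\qquad d_j=z_{j+1}-z_j.$$

The first component of $d_j$ is $-\sqrt{\tau_{j+1}}$, so (10) gives $E=0$. Consequently $\|d_j\|=O(\tau_j^{q/2})$. Since $\beta+q/2=1+r$, condition (11) holds. The balls are eventually disjoint because $\tau_{j+1}/\tau_j\to0$. By Lemmas 3 and 4, a tail of $\{z_j\}$ is an LMMSS sequence, and $\tau_{j+1}=\tau_j^q$. ∎

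**Remark 1.** In the $C^2$ class, the choice $\lambda_k=\|g_k\|$ is safe exactly when $r>\frac12$, and its worst-case order is then $2r$. The order $1+r$ is guaranteed exactly for $r\le\beta\le(1+r)/2$. The largest exponent that is safe for every $r$ is $\beta=\frac12$. In the $C^4$ class, quadratic convergence is guaranteed exactly for $1\le\beta\le2$. All of this applies to LMM as well.

## 5 Global convergence

We first recall Algorithm 1 of [8].

**Algorithm 1.** Fix $\nu,\zeta,\vartheta,\xi\in\,]0,1[$, $M>0$ and $x_0$. For $k=0,1,\dots$:

1. Stop if $g_k=0$.
2. Select $\lambda_k>0$ and a solution $d_k$ of the linear system in (2).
3. If $\|g(x_k+d_k)\|\le\vartheta\|g_k\|$, take $\alpha_k=1$ and skip to Step 6.
4. If $\|d_k\|>M$ or $-g_k^Td_k<\xi\|g_k\|^2$, recompute $d_k$ with $I$ in place of $L^TL$.
5. Let $\alpha_k$ be the largest $\alpha\in\{1,\zeta,\zeta^2,\dots\}$ with $\phi(x_k+\alpha d_k)-\phi(x_k)\le\nu\alpha g_k^Td_k$.
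6. Set $x_{k+1}=x_k+\alpha_kd_k$.

The proof of [8, Theorem 6] infers $g_k\to0$ from infinitely many acceptances in Step 3. The proof of [8, Theorem 7] takes $\phi(x_k)$ to be decreasing. However, Step 5 can increase $\|g\|$ and Step 3 can increase $\phi$. We now determine when the two steps can undo each other forever.

### 5.1 Convergence up to the threshold

**Lemma 5.** *Let Assumption 4 hold, and let $\Omega$ be a compact set disjoint from $X^*$. There is $c>0$ such that every iteration that starts in $\Omega$ and executes Step 5 decreases $\phi$ by at least $c$.*

*Proof.* On $\Omega$, both $\|g_k\|$ and $\lambda_k$ stay in compact subsets of $]0,\infty[$. After Step 4,

$$\|d_k\|\le\max\Big\{M,\frac{\|g_k\|}{\lambda_k}\Big\},\qquad -g_k^Td_k\ge\min\Big\{\xi,\frac1{\|J_k\|^2+\lambda_k}\Big\}\|g_k\|^2.$$

Thus $\|d_k\|\le M'$ and $-g_k^Td_k\ge c'$ for positive constants $M'$ and $c'$. Let $\Lambda$ be a Lipschitz constant of $g$ on a ball containing the $M'$-neighborhood of $\Omega$. The Armijo inequality holds for all $\alpha\le\bar\alpha:=\min\{1,2(1-\nu)c'/(\Lambda M'^2)\}$. Hence the decrease is at least $\nu\zeta\bar\alpha c'$. ∎

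**Theorem 3.** *Suppose that $\mu I\preceq\nabla^2\phi\preceq\kappa\mu I$ on $\mathbb R^n$, with $\mu>0$ and $\vartheta^2\kappa\le1$. Under Assumption 4, every sequence generated by Algorithm 1 converges to the minimizer or stops there.*

*Proof.* With $\phi^*=\min\phi$, we have $2\mu(\phi-\phi^*)\le\|g\|^2\le2\kappa\mu(\phi-\phi^*)$. A step accepted in Step 3 therefore satisfies

$$\phi(x_{k+1})-\phi^*\le\frac{\vartheta^2\|g_k\|^2}{2\mu}\le\vartheta^2\kappa\,(\phi(x_k)-\phi^*).$$

So $\phi(x_k)$ is nonincreasing. If its limit exceeded $\phi^*$, the iterates would stay in a compact set disjoint from $X^*$. By Lemma 5, Step 5 would occur only finitely often. Step 3 would then force $g_k\to0$, a contradiction. ∎

### 5.2 Failure beyond the threshold

**Theorem 4.** *Fix $n\ge2$, any $L$, any parameters of Algorithm 1 and any functions $\lambda_\pm$ as in Assumption 4. Let $\vartheta^2\kappa>1$, $\phi^*\ge0$ and $\varepsilon\in\,]0,1[$. There are a $C^\infty$ map $F:\mathbb R^n\to\mathbb R^{3n+4}$, a ball $\mathcal B$ centered at $0$ and a compact set $\mathcal K\not\ni0$ such that:*

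(a) *$\phi$ is a strongly convex quadratic with condition number $\kappa$, minimizer $0$ and minimum $\phi^*$;*

(b) *$F$ is affine near $0$ and outside a compact set, and $J^TJ\succeq\gamma I$ on $\mathbb R^n$ for some $\gamma>0$;*

(c) *$\operatorname{vol}(\mathcal B\setminus\mathcal K)\le\varepsilon\operatorname{vol}(\mathcal B)$;*

(d) *every run of Algorithm 1 that starts in $\mathcal K$ and satisfies Assumption 4 stays in $\mathcal K$. In particular, it has limit points and none of them is stationary.*

The proof first finds closed loops of steps that the algorithm would accept. It then builds a residual whose Gauss–Newton steps follow these loops, while keeping $\phi$ fixed.

Until the final rescaling, let

$$H=\operatorname{diag}(\kappa,1,\dots,1),\qquad\phi(x)=\tfrac12x^THx,\qquad g(x)=Hx,$$

and let $\mathcal B$ be the unit ball. For $x,y\ne0$, write $x\to y$ if

$$0<g(x)^T(x-y)<2\phi(x) \tag{15}$$

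and at least one of the following holds:

$$\text{(i) }\ \|g(y)\|<\vartheta\|g(x)\|,\qquad\text{(ii) }\ \phi(y)-\phi(x)<\nu g(x)^T(y-x).$$

We call this a move of type (i) or (ii). Each type is an open condition on $(x,y)$.

**Lemma 6.** *Let $\vartheta^2\kappa>1$. There are finitely many disjoint compact sets $K_j\not\ni0$, whose union $\mathcal K$ satisfies (c), and points $y_j$ in the interior of $\mathcal K$, such that $x\to y_j$ for all $x\in K_j$. The type of the move depends only on $j$.*

*Proof.* *Descending chains.* Suppose $0<\phi(y)<\phi(x)$. Identify a plane containing $z=H^{1/2}x$ and $H^{1/2}y$ with $\mathbb C$. Then $H^{1/2}y=ze^{-a+ib}$ with $a>0$. For $0\le l\le N$, put $z_l=ze^{l(-a+ib)/N}$ and $w_l=H^{-1/2}z_l$. Both $g(w_l)^T(w_l-w_{l+1})$ and $\phi(w_l)-\phi(w_{l+1})$ equal

$$\|z_l\|^2\big(a/N+O(N^{-2})\big).$$

Since $\nu<1$, for large $N$ these points form a chain of moves of type (ii) from $x$ to $y$.

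*An ascending move.* Since $\vartheta^2\kappa>1$, we can choose $\sigma$ with $\sqrt\kappa<\sigma<\vartheta\kappa$. Then choose $\eta\in\,]0,1[$ with $\kappa^2\eta^2+\sigma^2<\vartheta^2\kappa^2$. For every $s>0$,

$$se_1\to s(\eta e_1+\sigma e_2)$$

is a move of type (i), since the middle term of (15) equals $(1-\eta)\kappa s^2$. This move raises $2\phi$ from $\kappa s^2$ to more than $\sigma^2s^2$.

Given $x\ne0$, take $s$ with $\kappa s^2<2\phi(x)<\sigma^2s^2$. Descend from $x$ to $se_1$, make the ascending move, and descend back to $x$. Thus every $x\ne0$ lies on a finite closed chain.

*The sets $K_j$.* Take a compact $\mathcal C\subset\mathcal B\setminus\{0\}$ that misses less than a fraction $\varepsilon/2$ of $\mathcal B$. For each $y\neq0$ and each type, consider the open set of points that move to $y$ with that type. Finitely many of these sets cover $\mathcal C$. Adding a closed chain through each of their targets gives a finite set $Y$ whose associated open sets cover $\mathcal C\cup Y$.

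Surround the points of $Y$ by disjoint closed balls, each contained in one of these open sets. Split the rest of $\mathcal C$ into finitely many Borel pieces, each also contained in one of them. Replace the pieces by compact subsets, losing less than a fraction $\varepsilon/2$ of $\mathcal B$ in total. The balls and these compact subsets are the sets $K_j$. ∎

**Lemma 7.** *There are $C^\infty$ maps $F_N:\mathbb R^n\to\mathbb R^{3n+3}$, defined for all large $N$, that satisfy $\frac12\|F_N\|^2=\phi$ and property (b). On each $K_j$, the matrix $J_N^TJ_N$ converges uniformly to a continuous positive definite matrix $A$ with*

$$x-A(x)^{-1}g(x)=y_j .$$

*Proof.* Let $\mathcal A\supset\mathcal K$ be a bounded open annulus whose closure omits $0$. By (15), there is $\delta>0$ such that $\delta^2<2\phi$ on $\bar{\mathcal A}$ and $g^T(x-y_j)<2\phi-\delta^2$ on each $K_j$. Also by (15), $y_j\notin K_j$.

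Using cutoff functions, choose smooth maps $\psi:\mathbb R^n\to\mathbb R^n$, with $\|\psi\|\le1$, and $a:\mathbb R^n\to\mathbb R$ such that, near $K_j$,

$$\psi=\frac{x-y_j}{\|x-y_j\|},\qquad a^2=\frac1{g^T(x-y_j)}-\frac1{2\phi-\delta^2}.$$

On $\mathcal A$ define

$$U=\Big(\delta\psi,\ \frac aN\cos N\phi,\ \frac aN\sin N\phi,\ \frac xN\Big),\qquad G=\Big(\sqrt{2\phi-\|U\|^2},\ U\Big).$$

Since $\|U\|^2=\delta^2\|\psi\|^2+(a^2+\|x\|^2)/N^2$, the map $G$ is smooth for large $N$. It satisfies $\|G\|^2=2\phi$.

Take $\chi\in C_c^\infty(\mathcal A)$ equal to $\pi/2$ near $\mathcal K$, and set

$$F_N=\big(\cos\chi\cdot H^{1/2}x,\ \ \sin\chi\cdot G\big),$$

with the second block extended by zero. Then $\|F_N\|^2=2\phi$, and $F_N$ is linear off the support of $\chi$. The cross terms in $J_N^TJ_N$ cancel because $G'^TG=g=Hx$. Hence

$$J_N^TJ_N=\cos^2\!\chi\,H+\sin^2\!\chi\,G'^TG'+2\phi\,\nabla\chi\nabla\chi^T\succeq N^{-2}I,$$

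where we used the block $x/N$ of $G$. This proves (b).

On $K_j$ we have $J_N^TJ_N=G'^TG'$. The two oscillating components contribute $a^2gg^T+N^{-2}\nabla a\nabla a^T$. Therefore, uniformly on $K_j$,

$$J_N^TJ_N\to A:=\frac{gg^T}{2\phi-\delta^2}+a^2gg^T+\delta^2\psi'^T\psi'=\frac{gg^T}{g^T(x-y_j)}+\delta^2\psi'^T\psi'.$$

The null space of $\psi'$ is spanned by $x-y_j$, and $g^T(x-y_j)>0$. Thus $A\succ0$ and $A(x-y_j)=g$. ∎

*Proof of Theorem 4.* By Lemmas 6 and 7 and compactness, we can fix $N$ and $\eta>0$ with the following property. For every $x\in K_j$ and every $P\succeq0$ with $\|P\|\le\eta$, the point

$$x_+=x-(J_N^TJ_N+P)^{-1}g(x)$$

lies in $\mathcal K$, and $x\to x_+$ is a move of the type assigned to $K_j$.

For $s>0$ define

$$F(x)=\big(\sqrt s\,F_N(x/s),\ \sqrt{2\phi^*}\big).$$

At the point $sx$, the new objective equals $s\phi(x)+\phi^*$ and its gradient equals $g(x)$. The directions of Steps 2 and 4 at $sx$ are

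$$-s\big(J_N(x)^TJ_N(x)+s\lambda Q\big)^{-1}g(x),\qquad Q\in\{L^TL,\ I\}.$$

For $x\in\mathcal K$, Assumption 4 bounds $\lambda$ independently of $s$. Fix $s$ so small that $\|s\lambda Q\|\le\eta$. Inequalities (i) and (ii) are unchanged by this rescaling.

On a set $sK_j$ of type (i), Step 3 accepts the full step. On a set of type (ii), either Step 3 accepts it, or Step 5 accepts $\alpha=1$ for whichever direction Step 4 selects. In every case the next iterate lies in $s\mathcal K$. The theorem follows with the sets $s\mathcal B$ and $s\mathcal K$. ∎

**Remark 2.** This problem has compact level sets and satisfies completeness and the error bound on all of $\mathbb R^n$. Assumption 3 also holds on $\mathbb R^n$ with $r=1$, because $J(x)^TF(0)$ is bounded and vanishes near $0$. It is therefore a counterexample to both Theorem 6 and Theorem 7 of [8]. The case $\phi^*=0$ shows that the failure comes from the test and not from the size of the residual. The algorithm of [5] is monotone and is not affected.

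### 5.3 A corrected algorithm

Let **Algorithm 2** be Algorithm 1 with the test in Step 3 replaced by

$$\|g(x_k+d_k)\|\le\vartheta\|g_k\|\quad\text{and}\quad\phi(x_k+d_k)\le\phi(x_k)-\nu\|g_k\|^3. \tag{16}$$

This needs no additional evaluation of $F$ or $J$.

**Theorem 5.** *Under Assumption 4, every limit point of a sequence generated by Algorithm 2 is stationary. Suppose moreover that a limit point $x^*$ satisfies Assumptions 1–3, and that (3) is used with $0<\beta<\rho+\frac12$. Then (16) holds for all large $k$, the sequence converges to $x^*$, and $t(x_{k+1})=O(t(x_k)^q)$.*

*Proof.* The values $\phi(x_k)$ are nonincreasing and nonnegative. A nonstationary limit point would have a compact neighborhood disjoint from $X^*$ that is visited infinitely often. By Lemma 5 and (16), each visit would decrease $\phi$ by a fixed amount, which is impossible.

For the second part, let $x\notin X^*$ be near $x^*$, with $t=t(x)$ and LMMSS direction $d$. Theorem 1 gives $t(x+d)=O(t^q)$, so $\|g(x+d)\|=o(\|g(x)\|)$. By Lemma 1(b), for some $c>0$,

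$$\phi(x)-\phi(x+d)\ge ct^2-O(t^{2q})\ge\nu\|g(x)\|^3.$$

Hence (16) holds in a neighborhood of $x^*$. Some iterate is so close to $x^*$ that the pure sequence starting from it stays in this neighborhood. From that iterate on, Algorithm 2 coincides with the pure iteration, and Theorem 1 applies. ∎

## 6 Illustrative examples

**Example 1.** (A polynomial cycle of Algorithm 1) If convexity is not required, cubic residuals suffice. Let $L=[0\ \ 1]$, $M\ge1$ and $K\ge\vartheta^{-1/2}$, and take

$$F(u,v)=\big(-1+u+(2K+1)u^2-(K+1)u^3,\ \ (K+1)(1-3u^2+2u^3),\ \ v,\ \ 1\big)^T.$$

The Jacobian has full rank everywhere. For every $\lambda>0$ we obtain the following values.

| $x$ | $2\phi$ | $g$ | $J^TJ$ | $d$ |
|---|---|---|---|---|
| $(0,0)$ | $(K+1)^2+2$ | $(-1,0)$ | $I$ | $(1,0)$ |
| $(1,0)$ | $K^2+1$ | $(K^2,0)$ | $\operatorname{diag}(K^2,1)$ | $(-1,0)$ |

At $(0,0)$, Step 3 rejects the full step and Step 4 keeps the direction. Step 5 accepts $\alpha=1$, since $\phi$ drops by $K+1>\nu$. At $(1,0)$, Step 3 accepts the full step, since $1\le\vartheta K^2$. The algorithm alternates between these two nonstationary points forever.

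**Example 2.** (The exponent $5/2$) Let $L=[1\ \ 0]$ and $F=(f,\ 1+2uf^3)^T$, with $f=v-u^2$. From $x_0=(0,\tau)$, equations (9) and (10) give

$$d_u=-\frac{2\tau^3}{4\tau^6+(\tau^2+4\tau^6)^{\beta/2}},\qquad f(x_1)=-d_u^2.$$

For $f(x_0)=\tau=10^{-4}$, the rounded values are:

| $\beta$ | $2$ | $9/4$ | $5/2$ | $11/4$ |
|---|---|---|---|---|
| $-f(x_1)$ | $4\cdot10^{-8}$ | $4\cdot10^{-6}$ | $4\cdot10^{-4}$ | $4\cdot10^{-2}$ |

The first two entries reflect the orders $2$ and $3/2$. In the last two, the iterate moves away from $X^*$.

## 7 Final remarks

We have located the limits of the two uses of the gradient norm in [8]. As a damping parameter it works beyond the range proved there. Under Assumptions 1–3, the admissible exponents are exactly $0<\beta<r+\frac12$ for $C^2$ residuals and $0<\beta<\frac52$ for $C^4$ residuals. Further smoothness does not help. As the sole criterion for a full step, it is reliable on strongly convex problems in two or more variables exactly when $\vartheta^2\kappa\le1$. No fixed $\vartheta$ is therefore safe for all of them, and a condition such as (16) is needed.

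We have not determined the local threshold for smoothness classes strictly between $C^2$ and $C^4$. We also do not know the smallest number of residuals for which Theorem 4 holds.
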